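\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Marriage through lasting friendships:\\
sharp bounds on the matching function of regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a large marriage market in which married people introduce those they meet to their single friends, and friendships outlast marriages. Among networks in which everybody has the same number of friends, we prove that disjoint cliques, and only they, minimize the steady-state marriage rate, for all parameter values. Suppose also that friends are numerous, both genders have the same network, meetings are more frequent than divorces, and online dating does not take over the whole market. Then the matching function lies asymptotically between $\theta/(1+\theta)$ and the urn-ball form $1-e^{-\theta}$, where $\theta$ is the mean number of singles in a circle of friends. The urn-ball form holds if and only if the overlap between circles vanishes. Finally, when socialization is cheap and individuals take the yield of a friendship as given, a dating platform can eliminate friendships and raise the number of singles.
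\end{abstract}

\section{Introduction}

How much does the shape of a social network matter for the number of matches that it produces? Since \citet{granovetter}, the accepted intuition has been that close-knit groups are poor at finding opportunities for their members. Equilibrium models of search through friends mostly set the question aside. They last one period, or redraw the network in every period, so that the statuses of a person's friends are independent.

\citet{BM} bring this approach to the marriage market. In their one-shot model, a person with $\theta$ single friends on average has somebody to introduce with probability $1-e^{-\theta}$. This \emph{urn-ball} formula underlies their account of how online dating displaces friends, and they point to a repeated version of the model as a direction to pursue. The obstacle is that friendships last. Who is single today depends on who received yesterday's introductions, statuses become correlated along the network, and no general formula for the steady state is known.

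This paper analyzes the repeated market without assuming independence. We first show that, on arbitrary networks, a large market is described by two one-sided referral processes, one for each gender, linked by a fixed point that is unique.

We then consider regular networks, in which everybody has the same number of friends. Our main result is that a society of disjoint cliques has strictly more singles than any other regular network with as many friends per person. This holds for every number of friends and all rates of meeting and divorce. It also holds for the one-sided process, which is the continuous-time version of the job referral model of \citet{CJ}.

Next, we determine how much the shape of the network can matter. On every regular network, the probability that a person is single or has a single friend is at least $\theta/(1+\theta)$. Now let the number of friends grow, with the same network for both genders, meetings more frequent than divorces, and a non-vanishing share of offline marriages. The probability is then at most $1-e^{-\theta}$ in the limit, and this bound is attained if and only if the overlap between circles of friends vanishes. Without online dating, the lower bound is attained if and only if the overlap becomes complete. Counting triangles does not reveal where a network stands, since both bounds are attained by networks without any.

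Finally, we let individuals choose how many friends to have, taking the yield of a friendship as given. A meeting between two married people produces a couple only if both have a single friend. By removing singles on one side, a dating platform therefore lowers the value of friends on the other. If socialization is cheap and meetings are at least three times as frequent as divorces, a platform of intermediate efficiency eliminates all friendships and leaves more people single than there would be without it.

This paper builds on the literature on job contact networks. \citet{CJ} establish that statuses are positively correlated in the steady state, and illustrate the role of network structure with numerical examples. \citet{CZ} and \citet{GM} derive matching functions under independence, and \citet{zenou} studies weak ties when lasting ties form isolated pairs. The closest work is that of \citet{REK}, who show that common contacts correlate the information a worker receives and worsen his prospects. The idea that overlap is costly is thus not new. To our knowledge, the steady-state comparison with \emph{all} regular networks, the sharp range of the matching function and the characterization of its two ends are new. In a related queueing model, \citet{CBL} compare graphs for four servers or in light traffic.

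The paper also relates to the foundations of the matching function. The form $\theta/(1+\theta)$ arises from telephone-line queues \citep{stevens}. \citet{AB} obtain both it and the urn-ball form in a static model by varying the dispersion of search intensities. Here everybody has the same number of friends, and the gap between the two forms comes from persistence and overlap.

Section \ref{facts} recalls the evidence behind our assumptions, Section \ref{model} sets up the model, and Section \ref{rates} derives the steady state of a large market. Sections \ref{exo} and \ref{endo} treat exogenous and endogenous networks, and Section \ref{concl} discusses what remains open. The proofs are collected in the Appendix.

\section{Some stylized facts}\label{facts}

Friends were for decades the leading way in which heterosexual couples met in the US, until online dating overtook them around 2013 \citep{rosenfeld}. In the same survey, \citet{BM} find that meetings through acquaintances fell in number as well as in share. We therefore allow for both channels. In addition, two people with a friend in common tend to have others in common too \citep{granovetter}. This is rare in a sparse random graph, so we do not assume that the network is random.

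\section{The model}\label{model}

\subsection{Friendship networks}

There are $n$ men and $n$ women. Friendships link people of the same gender, are mutual, and do not change over time. They form two graphs, $G_M$ and $G_F$. The \emph{circle} $N_i$ of individual $i$ consists of $i$ and his or her friends, and $K_i=|N_i|$. A network is \emph{regular} if all circles have the same size $K$. It is a \emph{union of cliques} if each of its connected components is complete.

\subsection{Marriage formation}

Time is continuous, and two singles of opposite genders who are brought together always marry. Fix $a,d>0$ and $b\ge0$. Three kinds of events occur at independent Poisson times.
\begin{enumerate}
\item Each couple divorces at rate $d$.
\item Each man meets each woman socially at rate $a/n$. A party who is single stands as a candidate. A party who is married puts forward one of his or her single friends, chosen uniformly, if there is one. If both parties produce a candidate, the candidates marry.
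\item Each single man meets each single woman on a dating platform at rate $b/n$.
\end{enumerate}
\citet{BM} represent online dating by an increase in $a$, which corresponds to the case $b=0$. The third event lets us also study a channel that only singles use.

The set of couples is a finite Markov chain. The state in which everybody is single can be reached from every state, so the stationary distribution is unique. We call it the \emph{steady state}.

\subsection{Meetings through friends}

Consider one gender, and let $S$ be its set of singles. Define
\[
Z_v=|N_v\cap S|,\qquad Q(S)=\frac{|\{v:Z_v>0\}|}{n},\qquad
\mu_i(S)=1+\sum_{w\in N_i\setminus S}\frac1{Z_w}\quad(i\in S).
\]
Here $Q(S)$ is the fraction of people who can produce a candidate, and $\mu_i(S)$ measures the meetings that reach $i$. Note that $1\le\mu_i\le K_i$, that $\mu_i(S)$ weakly decreases when $S$ grows, and that
\begin{equation}\label{sum}
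\sum_{i\in S}\mu_i(S)=nQ(S).
\end{equation}
If $S$ and $T$ are the single men and women, a man $i\in S$ marries at rate $a\mu_i(S)Q(T)+b|T|/n$.

\section{Marriage rate through friends}\label{rates}

For a network $G$ and $\alpha,\beta\ge0$, the \emph{one-sided process} is the Markov chain in which each $i\notin S$ enters $S$ at rate $d$, and each $i\in S$ leaves it at rate
\[
r_i(S)=\alpha\mu_i(S)+\beta .
\]
With $\beta=0$, and $S$ read as the unemployed, this is the process of \citet{CJ} in continuous time. Its steady state is unique and continuous in $(\alpha,\beta)$, and it has full support if $\alpha>0$. In the steady state, let
\[
u_i=\Prob(i\in S),\qquad u=\frac1n\sum_iu_i,\qquad q=\E\, Q(S).
\]
Equating the flows into and out of $S$ gives
\begin{equation}\label{balance}
d(1-u)=\alpha q+\beta u .
\end{equation}

We say that $(u_M,q_M,u_F,q_F)$ is \emph{consistent} if $(u_M,q_M)$ is generated by the one-sided process on $G_M$ with $(\alpha,\beta)=(aq_F,bu_F)$, and $(u_F,q_F)$ by the one on $G_F$ with $(\alpha,\beta)=(aq_M,bu_M)$.

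\begin{proposition}\label{p:market}
For any networks $G_M$ and $G_F$ there is exactly one consistent vector. It satisfies $u_M=u_F=u$ and
\begin{equation}\label{market}
d(1-u)=aq_Mq_F+bu^2 .
\end{equation}
If no circle is larger than $K$, the steady state of the market can be coupled with those of the two one-sided processes so that the expected fraction of people whose status differs is at most $(aK+b)/(d\sqrt n)$.
\end{proposition}

The error vanishes as the population grows for a given $K$, for instance when the networks are replicated. By a \emph{large market} we therefore mean the consistent vector. Its marriage rate is $1-u$, and the flow of marriages through friends is $a(q_Mq_F-u^2)$. On a regular network, the mean number of singles in a circle is
\[
\theta=Ku .
\]
We call the relation between $q$ and $\theta$ the \emph{matching function}. By \eqref{market}, it is the only way in which the network affects the marriage rate.

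\section{Exogenous friendship network}\label{exo}

\subsection{Any number of friends}

If people were single independently with a common probability $u$, every regular network would have $q=1-(1-u)^K$, and its shape would be irrelevant. With lasting friendships, one shape is worse than all others.

\begin{proposition}\label{p:cliques}
Consider a large market in which $G_M$ and $G_F$ are regular, with circles of sizes $K_M$ and $K_F$. Let $u^\circ$ be the fraction of singles in the large market made of cliques of these sizes. For all $a,d>0$ and $b\ge0$,
\[
u\le u^\circ,
\]
with equality if and only if both networks are unions of cliques. The same comparison holds for the one-sided process on a regular network, for all $\alpha>0$ and $\beta\ge0$.
\end{proposition}

The bound is easy to compute. In the one-sided process, a clique of size $K$ has $z$ singles with probability proportional to
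\begin{equation}\label{erlang}
\prod_{y=1}^{z}\frac{d(K-y+1)}{\alpha K+\beta y}.
\end{equation}

To see the mechanism, note that a marriage removes one single from every circle to which that person belongs. In a clique, these circles all coincide with the circle in which the meeting took place. Lemma \ref{l:key} shows that on any network they are, on average, at least as well stocked with singles as that circle. Thus an open network draws singles from where they are abundant, and fewer meetings are wasted.

The same lemma gives a floor for the matching function that involves no parameter.

\begin{proposition}\label{p:floor}
On every regular network, the one-sided process with $\alpha>0$ and $\beta\ge0$ satisfies
\[
q\ge\frac{\theta}{1+\theta}.
\]
In particular, this holds in a large market for each gender whose network is regular.
\end{proposition}

\subsection{Many friends}

In a regular network, pick an individual $i$ uniformly, and then $w$ and $w'$ independently and uniformly in $N_i$. The \emph{overlap} is the expected fraction of their circles that $w$ and $w'$ share:
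\[
\omega=\frac{\E|N_w\cap N_{w'}|}{K}=\frac1{nK^3}\sum_{i,j}|N_i\cap N_j|^2 .
\]
It lies in $(0,1]$ and equals one for unions of cliques. When both genders have the same network, uniqueness in Proposition \ref{p:market} gives $q_M=q_F=q$.

\begin{proposition}\label{p:range}
Fix $a>d$. Consider a sequence of large markets in which both genders have the same regular network, $K\to\infty$ and $b=O(K^2)$. Then $\theta$ stays bounded away from $0$ and $\infty$, and:
\begin{itemize}
\item[1.] $\theta/(1+\theta)\le q\le 1-e^{-\theta}+O(1/K)$.
\item[2.] $q-(1-e^{-\theta})\to0$ if and only if $\omega\to0$.
\item[3.] When $b=0$, $q-\theta/(1+\theta)\to0$ if and only if $\omega\to1$.
\end{itemize}
\end{proposition}

The condition on $b$ keeps the share of offline marriages away from zero. The proposition says that the urn-ball formula describes the best regular networks, and it identifies exactly when the formula may be used in a repeated market.

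Two examples show that triangles are not what matters. In the hypercube of dimension $K-1$, the circles of two different people share at most two members, so $\omega\le3/K$. In the complete bipartite graph with $K-1$ people in each part, $\omega\to1$. Neither has a triangle, yet the first is asymptotically best and, when $b=0$, the second is asymptotically as bad as a clique.

The size of the effect can be read off when $b=0$. Let $q_0=\sqrt{d/a}$. Then \eqref{market} gives $q\le q_0$ and $q\to q_0$, so that
\begin{equation}\label{band}
\log\frac1{1-q_0}-o(1)\le Ku\le\frac{q_0}{1-q_0},
\end{equation}
and both ends are attained in the limit. If $a/d=33$, which is within the range simulated by \citet{BM}, the worst regular network has about $10\%$ more singles than the best. As $a$ falls to $d$, the ratio grows without bound.

\section{Endogenous friendship network}\label{endo}

We now ask what a dating platform does when people adjust their socialization. Let both genders have the same regular network. A single marries offline at the average rate $aq^2/u$, so each member of a circle yields marriages at the average rate
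\[
g=\frac{aq^2}{\theta}.
\]
As in models of search intensity \citep[ch.~5]{pissarides}, we assume that individuals take this yield as given. Marriage gives a flow utility of one, and each friend has a flow cost $c>0$. An individual thus values a circle of size $k\in\{1,2,\dots\}$ at
\[
EU(k)=1-\frac{d}{d+bu+gk}-c(k-1).
\]
By \eqref{market}, $EU(K)=1-u-c(K-1)$ is the actual average payoff. A regular network is an \emph{equilibrium} if its circle size $K$ maximizes $EU$. This is a price-taking notion: individuals disregard their position in the network and their effect on it.

\begin{proposition}\label{p:platform}
Fix $a>d$ and $\kappa\ge0$, set $b=\kappa/c$, and let $c\to0$. Define $\bar\kappa=2\sqrt{ad}/(3\sqrt3)$.
\begin{itemize}
\item[1.] If $\kappa=0$, an equilibrium exists for all small $c$. Along any sequence of equilibria, the share of marriages through friends tends to one, and $\limsup u^2/c\le q_0/(1-q_0)$.
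\item[2.] If $\kappa>0$, along any sequence of equilibria with $K\ge2$ that share is at least $\kappa^2/(ad)-o(1)$.
\item[3.] If $\kappa>\bar\kappa$, the empty network is the only equilibrium for all small $c$, and $u^2/c\to d/\kappa$.
\end{itemize}
Hence, if $\bar\kappa<\kappa<\sqrt{ad}-d$ and $c$ is small, more people are single with the platform than in any equilibrium without it. This interval is nonempty whenever $a\ge3d$.
\end{proposition}

Parts 2 and 3 imply that, in the limit, the share of marriages through friends cannot decline continuously to zero as the platform improves. The reason is that $g\le aq$: a friend is useful only when the person he meets can produce a candidate. The platform lowers that probability, people respond by keeping fewer friends, and the probability falls further. With $a/d=33$ and $\kappa$ just above $\bar\kappa$, the number of singles is at least $46\%$ higher than without the platform. This comparison concerns marriage and not welfare, since the cost of socialization is saved.

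\section{Conclusions}\label{concl}

When friendships last, the shape of the network affects the marriage rate even if everybody has the same number of friends. Among such networks, cliques are always the worst. With many friends, and under the conditions of Proposition \ref{p:range}, the best are those with vanishing overlap, and they are the only ones for which the urn-ball formula is correct.

Several questions remain. We have not identified the best network for a fixed number of friends. Proposition \ref{p:market} and Lemma \ref{l:key} allow unequal numbers of friends, but our bounds do not. It would also be useful to replace price taking with Nash behavior in Section \ref{endo}, and to introduce the differences in education studied by \citet{BM}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A: Proofs}

The \emph{drift} of a function of a finite Markov chain is the generator applied to it. In a stationary distribution every drift has mean zero. In particular, the flows into and out of any event are equal.

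We use the \emph{basic coupling} of two processes $S$ and $S'$ \citep{liggett}. Each individual has one clock of rate $d$, which makes him single in both. An individual in $I=S\cap S'$ leaves both sets at the smaller of his two exit rates, and leaves only one at the residual rate. Others leave at their own rates. For $i\in I$ we have $(\mu_i(S')-\mu_i(S))_+\le\mu_i(I)-\mu_i(S)$, so \eqref{sum} gives
\begin{equation}\label{contract}
\sum_{i\in I}\big(\mu_i(S')-\mu_i(S)\big)_+-\sum_{i\in S\setminus S'}\mu_i(S)\le n\big(Q(I)-Q(S)\big)\le0 .
\end{equation}

Part (a) of the first lemma is an instance of the inequality of \citet{harris}; see also \citet{CJ}. Part (b) is the usual variance bound for a contracting chain \citep{ollivier}. We include the short proof.

\begin{lemma}\label{l:basic}
In the steady state of the one-sided process on any network:
\begin{itemize}
\item[(a)] two increasing, or two decreasing, functions of $S$ have nonnegative covariance;
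\item[(b)] if changing one status changes $f$ by at most $\ell$, then $\Var f\le n\ell^2$;
\item[(c)] $q$ is nonincreasing in $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Couple two copies of the process. By \eqref{contract}, the drift of $|S\setminus S'|$ is at most $-d|S\setminus S'|$, so $\E|S_t\setminus S'_t|\le e^{-dt}|S_0\setminus S'_0|$. The same holds with the copies exchanged. Hence the transition semigroup $P_t$ preserves monotonicity, and, for $f$ as in (b), changing one status changes $P_tf$ by at most $\ell e^{-dt}$. Differentiating $\E[P_tf\,P_th]$ in $t$ gives
\[
\Cov(f,h)=\int_0^\infty\E\sum_j\sigma_j\,(\nabla_jP_tf)(\nabla_jP_th)\,dt,
\]
where $\sigma_j$ is the rate at which $j$ changes status and $\nabla_j$ is the resulting increment. This proves (a). It also proves (b), because $\E\sum_j\sigma_j=2dn(1-u)\le2dn$. For (c), if $S$ has a larger $\alpha$ than $S'$, the basic coupling preserves $S\subseteq S'$.
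\end{proof}

\begin{proof}[Proof of Proposition \ref{p:market}]
A consistent vector exists by Brouwer's theorem on $[0,1]^4$. By \eqref{balance}, both $d(1-u_M)$ and $d(1-u_F)$ equal $aq_Mq_F+bu_Mu_F$. This gives $u_M=u_F$ and \eqref{market}.

Fix a consistent vector. We run its one-sided processes $S'$ and $T'$ alongside the market, whose sets of singles are $S$ and $T$. Let $\rho_i=a\mu_i(S)Q(T)+b|T|/n$, and let $r'_i$ be the exit rate of $i$ from $S'$. The coupling for men is the following.
\begin{itemize}
\item A man who divorces enters $S'$, if he is not in it. A man in $S\setminus S'$ enters $S'$ at rate $d$.
\item A man in $S'\setminus S$ leaves $S'$ at rate $r'_i$.
\item When a man in $I=S\cap S'$ marries, he leaves $S'$ with probability $\min\{1,r'_i/\rho_i\}$. He also leaves $S'$ alone at rate $(r'_i-\rho_i)_+$.
\end{itemize}
Women are treated in the same way. Each of $S'$ and $T'$ has the required transition rates, although they are not independent. Take a stationary distribution of the joint chain. Its marginals are the three steady states.

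Let $D=|S\triangle S'|+|T\triangle T'|$. The men contribute to the drift of $D$ the amount $-d|S\triangle S'|$, plus
\[
\sum_{i\in I}|\rho_i-r'_i|-\sum_{i\in S\setminus S'}\rho_i-\sum_{i\in S'\setminus S}r'_i .
\]
Replace $r'_i$ by $a\mu_i(S')Q(T')+b|T'|/n$. By \eqref{sum}, the error is at most
\[
n\Big(a\big|Q(T')-q_F\big|+b\big||T'|/n-u\big|\Big),
\]
whose mean is at most $(aK+b)\sqrt n$ by Lemma \ref{l:basic}(b).

After this replacement, the triangle inequality separates the terms in $a$ from those in $b$. Write $x,x',y,y'$ for $Q(S),Q(S'),Q(T),Q(T')$. By \eqref{sum}, the coefficient of $a$ is
\[
2\sum_{i\in I}\max\{y\mu_i(S),y'\mu_i(S')\}-n(xy+x'y')
\le n\big(2\max\{y,y'\}\min\{x,x'\}-xy-x'y'\big),
\]
since $\mu_i(S),\mu_i(S')\le\mu_i(I)$ and $Q(I)\le\min\{x,x'\}$. Adding the women's coefficient gives at most
\[
2n\big(\max\{y,y'\}\min\{x,x'\}+\max\{x,x'\}\min\{y,y'\}-xy-x'y'\big)\le0,
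\]
by the rearrangement inequality. The coefficient of $b$ is the same expression for empty networks, so it is also nonpositive. Therefore $d\,\E D\le2(aK+b)\sqrt n$. Dividing by $2nd$ gives the stated bound.

Finally, replace each network by $R$ disjoint copies of itself. This changes neither $K$ nor the consistent vectors. By the bound just proved, any consistent $(u,q_M,q_F)$ is the limit, as $R\to\infty$, of the steady-state means of the fraction of singles, $Q(S)$ and $Q(T)$ in the replicated market. It is therefore unique.
\end{proof}

The next lemma is the main step. It holds for each state separately and on any network.

\begin{lemma}\label{l:key}
For every network, every set $S$ and every nondecreasing function $\varphi$ on $\{1,2,\dots\}$,
\[
\sum_{i\in S}\frac{\mu_i}{K_i}\sum_{v\in N_i}\varphi(Z_v)\ \ge\sum_{v:\,Z_v>0}\varphi(Z_v).
\]
If the network is regular but not a union of cliques, and $\varphi(2)>\varphi(1)$, the inequality is strict for some $S$.
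\end{lemma}

\begin{proof}
By \eqref{sum}, equality holds for constant $\varphi$. On a finite range, a nondecreasing $\varphi$ is a constant minus a combination of the indicators of $\{1,\dots,z\}$, with weights $\varphi(z+1)-\varphi(z)\ge0$. So fix $z\ge1$, and let $U=\{v:1\le Z_v\le z\}$ and $m_i=|N_i\cap U|$. It suffices to show that
\begin{equation}\label{threshold}
\sum_{i\in S}\frac{\mu_im_i}{K_i}\le|U|.
\end{equation}
For $i\in S$, let $W_i=(N_i\cap U)\setminus S$, and define
\[
x_i=\mathbf 1\{i\in U\}+\sum_{w\in W_i}\frac1{Z_w},\qquad y_i=\mu_i-x_i,\qquad
t_i=|W_i|+Z_i\mathbf 1\{i\in U\}.
\]
Thus $x_i$ is the part of $\mu_i$ that comes from the meetings of people in $U$, and $\sum_{i\in S}x_i=|U|$. We claim that
\[
zx_i\ge t_i\qquad\text{and}\qquad zy_i\le K_i-t_i .
\]
Indeed, $\mu_i$ is a sum of $K_i$ terms: one term $1/Z_w$ for each married friend $w$, and $Z_i$ terms equal to $1/Z_i$. The $t_i$ terms that make up $x_i$ are at least $1/z$, and the others are smaller than $1/z$. It follows that
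\[
\frac{\mu_im_i}{K_i}-x_i=\frac{m_i}{K_i}y_i-\Big(1-\frac{m_i}{K_i}\Big)x_i\le\frac{m_i-t_i}{z}.
\]
For $i\in S\setminus U$, the number $m_i-t_i$ counts the friends of $i$ in $S\cap U$. For $i\in S\cap U$, the number $t_i-m_i$ counts the friends of $i$ in $S\setminus U$. Friendship is mutual, so $\sum_{i\in S}(m_i-t_i)=0$, and \eqref{threshold} follows.

If a regular network is not a union of cliques, it contains two people $i\neq j$ who are not friends and whose circles share $o$ members, with $0<o<K$. For $S=\{i,j\}$ and $z=1$, the left side of \eqref{threshold} is $2(K-o/2)(K-o)/K$. This is less than $|U|=2(K-o)$.
\end{proof}

From now on the network is regular. Let $Z=Z_v$, where $S$ is in the one-sided steady state and $v$ is uniform and independent of $S$. Then $\E Z=\theta$ and $\Prob(Z>0)=q\le\theta$. For any $\varphi$, the drift of $\sum_v\sum_{z=1}^{Z_v}\varphi(z)$ has mean zero, that is,
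\begin{equation}\label{identity}
d\,\E[(K-Z)\varphi(Z+1)]=\frac1n\,\E\sum_{i\in S}r_i\sum_{v\in N_i}\varphi(Z_v).
\end{equation}
If $\varphi$ is nondecreasing, Lemma \ref{l:key} turns this into
\begin{equation}\label{master}
d\,\E[(K-Z)\varphi(Z+1)]\ge\E[(\alpha K+\beta Z)\varphi(Z);\,Z>0].
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:cliques}]
\textbf{Part 1: One side.} We compare generators through a Poisson equation, as in Stein's method \citep{barbour}. In a clique, the number $z$ of singles rises at rate $d(K-z)$ and, when positive, falls at rate $\alpha K+\beta z$. Let $\theta^\circ$ be its stationary mean. This chain is irreducible, so some function $h$ has drift $\theta^\circ-z$. With $\varphi(z)=h(z)-h(z-1)$ and $\varphi(0)=0$, this reads
\begin{equation}\label{poisson}
d(K-z)\varphi(z+1)-(\alpha K+\beta z)\varphi(z)=\theta^\circ-z,\qquad z=0,\dots,K,
\end{equation}
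where the first term is zero at $z=K$.

We show that $\delta_z=\varphi(z+1)-\varphi(z)$ is positive for $z=0,\dots,K-1$. First, $\delta_0=\theta^\circ/(dK)>0$. Let $\psi_z=1-(d+\beta)\varphi(z)$. Subtracting consecutive equations in \eqref{poisson} gives
\begin{equation}\label{second}
d(K-z)\delta_z=\big(\alpha K+\beta(z-1)\big)\delta_{z-1}-\psi_z,\qquad z=1,\dots,K .
\end{equation}
Suppose that $z\le K-1$ is the first index with $\delta_z\le0$. Then \eqref{second} gives $\psi_z>0$. Whenever $\delta_y\le0$ and $\psi_y>0$, we have $\psi_{y+1}\ge\psi_y>0$, and \eqref{second} gives $d(K-y-1)\delta_{y+1}<0$. By induction we reach $y=K-1$, where this says that $0<0$. Hence $\varphi$ is strictly increasing.

Applying \eqref{master} to this $\varphi$ and using \eqref{poisson}, we obtain $\theta^\circ-\theta\ge0$. The steady state has full support, so by Lemma \ref{l:key} the inequality is strict unless the network is a union of cliques.

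\textbf{Part 2: Two sides.} Let $\Phi(x)=d(1-x)-bx^2$, and let $\bar x$ be its positive root. Take $x\in(0,\bar x)$ and $\beta=bx$. By \eqref{erlang}, the fraction of singles in a clique falls continuously and strictly from $d/(d+bx)>x$ to $0$ as $\alpha$ goes from $0$ to $\infty$. Let $A_M(x)$ and $A_F(x)$ be the values of $\alpha$ at which it equals $x$, for cliques of sizes $K_M$ and $K_F$. They are continuous in $x$.

By \eqref{balance}, the corresponding values of $q$ are $\Phi/A_M$ and $\Phi/A_F$. So $x$ belongs to a consistent vector of the clique market exactly when $A_MA_F=a\Phi$. By Proposition \ref{p:market}, this happens only at $x=u^\circ$. Since $q\ge x$, we have $A_MA_F\le\Phi^2/x^2<a\Phi$ near $\bar x$. By continuity, $A_MA_F<a\Phi$ on all of $(u^\circ,\bar x)$.

Now let $(u,q_M,q_F)$ be consistent for $G_M$ and $G_F$. By \eqref{market}, $u\in(0,\bar x)$. Part 1 gives $A_M(u)\ge aq_F$ and $A_F(u)\ge aq_M$, so
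\[
A_M(u)A_F(u)\ge a^2q_Mq_F=a\Phi(u).
\]
Hence $u\le u^\circ$. If either network is not a union of cliques, the displayed inequality is strict, and $u\ne u^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:floor}]
Take $\varphi(z)=z-1$ in \eqref{master}, and let $V=\Var Z$. This gives
\[
d(K-\theta)\theta-dV\ge\alpha K(\theta-q)+\beta(V+\theta^2-\theta).
\]
By \eqref{balance}, $d(K-\theta)=\alpha Kq+\beta\theta$. Substituting,
\[
\alpha K\big(q(1+\theta)-\theta\big)\ge(d+\beta)V-\beta\theta .
\]
The flows of individual $i$ satisfy $d(1-u_i)\ge\beta u_i$, so $1-u_i\ge\beta/(d+\beta)$. By Lemma \ref{l:basic}(a),
\[
V\ge\frac1n\sum_v\Var Z_v\ge\frac1n\sum_v\sum_{i\in N_v}u_i(1-u_i)\ge\frac{\beta\theta}{d+\beta}.
\]
Hence $q(1+\theta)\ge\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:range}]
We work with the one-sided process with $\alpha=aq$ and $\beta=bu$, and write $\gamma=\beta/K$. Constants do not depend on the member of the sequence.

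\textbf{Step 1: Preliminary bounds.} By \eqref{market}, $q\le q_0<1$, so Proposition \ref{p:floor} gives $\theta\le q_0/(1-q_0)$ and $u\to0$. Also $d(1-u)\le(a+b/K^2)\theta^2$. Thus $\theta$, and with it $q$ and $\alpha$, is bounded away from zero, and $\gamma=b\theta/K^2$ is bounded. Equation \eqref{balance} and the bounds $\alpha\le r_i\le\alpha K+\beta$ give
\begin{equation}\label{prelim}
d(1-u)=\alpha q+\gamma\theta,\qquad \frac uC\le u_i\le\frac d{d+\alpha},
\end{equation}
for a constant $C$. For an integer $k\ge1$, inequality \eqref{master} with $\varphi(z)=z^k$ implies
\[
\E[(\alpha+\gamma Z-d)Z^k]\le d\,\E[(Z+1)^k-Z^k].
\]
The factor $\alpha+\gamma z-d=\alpha(1-q)-du+\gamma(z-\theta)$ is always at least $-d$. For $z\ge\theta$ and large $K$, it exceeds a positive constant. By induction on $k$, every moment of $Z$ is bounded.

Choose $(i,w,w')$ as in the definition of $\omega$, independently of $S$. Let $\Prob^*$ and $\E^*$ denote conditioning on $i\in S$, an event of probability $u$. Then $\E^*f(Z_w)=\E[Zf(Z);Z>0]/\theta$, so $Z_w$ has bounded moments under $\Prob^*$ as well.

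Write $\mu_i$ as a sum of $K$ terms, as in the proof of Lemma \ref{l:key}. The Cauchy--Schwarz inequality gives $K^2/\mu_i\le Z_i^2+\sum_{v\in N_i\setminus S}Z_v$, and summing over $i\in S$ gives $K^2\sum_{i\in S}1/\mu_i\le\sum_vZ_v^2$. Moreover, for each individual $j$,
\[
u_j^2\le\E[\mu_j;j\in S]\,\E[1/\mu_j;j\in S]\le\frac d\alpha\,\E[1/\mu_j;j\in S].
\]
Therefore
\begin{equation}\label{squares}
\E^*[K/\mu_i]=O(1),\qquad\frac1n\sum_ju_j^2=O(K^{-2}).
\end{equation}

For $i\in S$ let $\nu_i=K^{-1}\sum_{v\in N_i}1/Z_v$, so that $\E^*\nu_i=q/\theta$. Both $\nu_i$ and $\mu_i/K$ lie in $[0,1]$, and they differ by at most $Z_i/K$. Since $\E^*Z_i\le(\E Z^2/u)^{1/2}=O(\sqrt K)$, the difference tends to zero in $L^2(\Prob^*)$. Dividing \eqref{identity} by $K$, we obtain, for $\varphi(z)=z$ and for $\varphi(z)=1/z$,
\begin{equation}\label{limitid}
d\,\E\varphi(Z+1)=\theta\,\E^*[(\alpha\nu_i+\gamma)\varphi(Z_w)]+o(1).
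\end{equation}

\textbf{Step 2: Part 1.} The lower bound is Proposition \ref{p:floor}. Let $\ell_v=-\sum_{j\in N_v}\log(1-u_j)$. By \eqref{prelim} and \eqref{squares}, the nonnegative numbers $\ell_v-\sum_{j\in N_v}u_j$ have average $O(1/K)$. Lemma \ref{l:basic}(a) and Jensen's inequality give
\begin{equation}\label{jensen}
1-q=\frac1n\sum_v\Prob(Z_v=0)\ge\frac1n\sum_ve^{-\ell_v}\ge e^{-\theta-O(1/K)} .
\end{equation}

For parts 2 and 3 it suffices to consider subsequences along which $\theta,q,\alpha,\gamma$ converge. We mark their limits with a bar, so that $d=\bar\alpha\bar q+\bar\gamma\bar\theta$.

\textbf{Step 3: Vanishing overlap implies the urn-ball form.} Let $\omega\to0$, and suppose that $\bar q<1-e^{-\bar\theta}$. Then some $\theta'\in(0,\bar\theta)$ solves $d=\bar\alpha(1-e^{-\theta'})+\bar\gamma\theta'$. Let $S'$ be the process in which individuals independently enter at rate $d$ and leave at rate $\lambda=dK/\theta'$. In its steady state they are single independently with probability $p=d/(d+\lambda)$, and $Kp\to\theta'$.

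Given $j\in S'$, the mean of $\mu_j(S')$ is $1+(K-1)(1-p)\E[1/(1+X)]$, where $X$ is binomial with parameters $K-2$ and $p$. This equals $K(1-e^{-\theta'})/\theta'+o(K)$, so the conditional mean of $r_j(S')$ is $\lambda+o(K)$. Changing the status of $l\ne j$ changes $\mu_j$ by at most $|N_j\cap N_l|$. By the Efron--Stein inequality \citep{steele}, a function of independent Bernoulli$(p)$ variables has variance at most $p\sum_lc_l^2$ if variable $l$ changes it by at most $c_l$. The conditional variance of $\mu_j(S')$, averaged over $j$, is thus at most $pK^3\omega=o(K^2)$. Hence
\[
\frac1n\,\E\sum_{j\in S'}|\lambda-r_j(S')|=p\cdot o(K)=o(1).
\]
Take a stationary basic coupling of $S$ and $S'$, with $I=S\cap S'$. By \eqref{contract}, the drift of $|S\setminus S'|$ is at most
\[
\sum_{j\in I}(\lambda-r_j(S))_+-\alpha\sum_{j\in S\setminus S'}\mu_j(S)
\le\sum_{j\in S'}|\lambda-r_j(S')|-\alpha n\big(Q(S)-Q(I)\big).
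\]
So $\E[Q(S)-Q(I)]\to0$.

For a uniform $v$, let $J=|N_v\cap I|$, $Y=|N_v\cap(S\setminus S')|$ and $\pi_k=\Prob(J=k,Y\ge1)$. We have just shown that $\pi_0\to0$. The flow into $\{J=k,Y\ge1\}$ is at least $\lambda(k+1)\pi_{k+1}$, because $J$ falls by one and $Y$ does not fall when a member of $N_v\cap I$ leaves $S'$. The event is left only if a clock rings in $N_v$, a member of $N_v\cap I$ leaves $I$, or $Y=1$ and the person counted by $Y$ leaves $S$. Therefore
\[
\lambda(k+1)\pi_{k+1}\le\big(dK+(k+1)(\lambda+\alpha K+\beta)\big)\pi_k .
\]
As $\lambda$ is of order $K$, every $\pi_k$ tends to zero. Since $\E J$ is bounded, $\Prob(Y\ge1)\to0$, and $\E Y\le(\Prob(Y\ge1)\,\E Z^2)^{1/2}\to0$. Then $\theta=\E J+\E Y\le Kp+o(1)$, which contradicts $\theta'<\bar\theta$.

\textbf{Step 4: The urn-ball form implies vanishing overlap.} Let $\bar q=1-e^{-\bar\theta}$. Then both inequalities in \eqref{jensen} are asymptotically tight. By strict convexity, for a uniform $v$ we have $\ell_v\to\bar\theta$ in probability, and then $R_v=\Prob(Z_v=0)e^{\ell_v}\to1$ in probability.

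For $A\subseteq N_v$, Lemma \ref{l:basic}(a) gives $\Prob(Z_v=0)\ge\Prob(A\cap S=\emptyset)\prod_{j\in N_v\setminus A}(1-u_j)$. That is, $\Prob(A\cap S=\emptyset)\le R_v\prod_{j\in A}(1-u_j)$. Put each member of $N_v$ in $A$ independently with probability $t$, and average:
\[
\E(1-t)^{Z_v}\le R_v\exp\Big(-t\sum_{j\in N_v}u_j\Big).
\]
The left side is at most one. Averaging over $v$ and integrating over $t\in[0,1]$, we get $\E[1/(1+Z)]\le q/\theta+o(1)$. With $\varphi(z)=1/z$, equation \eqref{limitid} now gives
\[
\alpha\theta\,\E^*\nu_i^2+\gamma q\le\frac{dq}\theta+o(1)=\frac{\alpha q^2}\theta+\gamma q+o(1).
\]
Since $\E^*\nu_i=q/\theta$, the deviation $\xi_i=\nu_i-q/\theta$ satisfies $\E^*\xi_i^2\to0$.

For $i\in S$ and $j\ne i$, let $\Delta_{ij}$ be the change in $\nu_i$ when $j$ changes status. This occurs at a rate $\sigma_j\ge\min\{d,\alpha\}$. The drift of $\sum_{i\in S}\xi_i^2$ has mean zero. Dropping the nonnegative terms that appear when somebody enters $S$, we find
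\[
\E^*\sum_{j\ne i}\sigma_j\Delta_{ij}^2\le\E^*[r_i\xi_i^2]+2\,\E^*\Big[|\xi_i|\sum_{j\ne i}\sigma_j|\Delta_{ij}|\Big].
\]
As $|\Delta_{ij}|\le|N_i\cap N_j|/K$, the last sum is at most $dK+(\alpha+\gamma)\sum_{v\in N_i}Z_v$, which is $O(K)$ in $L^2(\Prob^*)$. Hence $\E^*\sum_{j\ne i}\Delta_{ij}^2=o(K)$.

Fix $L\ge1$, and let $H_i=\{v\in N_i:Z_v>L\}$. When $j$ changes status, the terms $1/Z_v$ with $v\in N_i\cap N_j$ all move in the same direction. Those with $v\notin H_i$ move by at least $1/(L(L+1))$. Thus
\[
|N_i\cap N_j|\le L(L+1)K|\Delta_{ij}|+|H_i\cap N_j| .
\]
We square, sum over $j\neq i$, add the term $j=i$, and use $\sum_j|H_i\cap N_j|^2\le K^2|H_i|$:
\[
\frac1{K^3}\sum_j|N_i\cap N_j|^2\le\frac1K+\frac{2L^2(L+1)^2}K\sum_{j\ne i}\Delta_{ij}^2+\frac{2|H_i|}K .
\]
By \eqref{prelim}, the $\Prob^*$-mean of the left side is at least $\omega/C$. That of the right side is $o(1)+2\Prob^*(Z_w>L)=o(1)+O(1/L)$. Since $L$ is arbitrary, $\omega\to0$.

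\textbf{Step 5: Part 3.} Let $b=0$, so that $\gamma=0$ and $d=\alpha q+o(1)$. With $\varphi(z)=z$, equation \eqref{limitid} and the symmetry between $w$ and $w'$ give
\[
\frac{q(1+\theta)}\theta-1=\E^*\Big[\frac{(Z_w-Z_{w'})^2}{2Z_wZ_{w'}}\Big]+o(1).
\]
By the moment bounds and the Cauchy--Schwarz inequality, the expectation tends to zero if and only if $\Prob^*(Z_w\ne Z_{w'})\to0$. Let $B=N_w\triangle N_{w'}$. Then $i\notin B$ and $\E|B|=2K(1-\omega)$. Below, flows are computed for a fixed triple $(i,w,w')$ and then averaged.

Suppose that $\Prob^*(Z_w\ne Z_{w'})\to0$. The event $\{i\in S,Z_w\ne Z_{w'}\}$ is entered whenever $i\in S$, $Z_w=Z_{w'}$ and a married member of $B$ becomes single. It is left only when somebody in $N_w\cup N_{w'}$ changes status. Hence
\[
d\,\E^*\big[|B|-Z_w-Z_{w'};\,Z_w=Z_{w'}\big]\le K\,\E^*\big[2d+\alpha(Z_w+Z_{w'});\,Z_w\ne Z_{w'}\big]=o(K).
\]
As $|B|\le2K$, this gives $\E^*|B|=o(K)$. By \eqref{prelim}, $\E|B|\le C\,\E^*|B|$, so $\omega\to1$.

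Conversely, let $\omega\to1$, so that $\E|B|=o(K)$ and $\E|B|^2=o(K^2)$. Consider the event $\mathcal E=\{i\in S,\ B\cap S\ne\emptyset\}$. By \eqref{squares}, the flow into it is at most
\[
d\,\E\Big[u_i|B|+\sum_{j\in B}u_j\Big]
\le d\big(\E u_i^2\ \E|B|^2\big)^{1/2}+d\Big(\E|B|\ \frac{2K}n\sum_ju_j^2\Big)^{1/2}=o(1).
\]
The flow out of it is at least $\alpha\theta\,\E^*[\mu_i/K;\mathcal E]$. Using \eqref{squares} again,
\[
\Prob^*(Z_w\ne Z_{w'})^2\le\Prob^*(\mathcal E)^2\le\E^*[\mu_i/K;\mathcal E]\ \E^*[K/\mu_i]\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:platform}]
The function $EU$ is concave, and $d+bu+gK=d/u$. Comparing $K$ with $K+1$ and $K-1$, a regular network is an equilibrium if and only if
\begin{equation}\label{foc}
\frac{gu^2}{d+gu}\le c\qquad\text{and, if }K\ge2,\qquad c\le\frac{gu^2}{d-gu}.
\end{equation}

\textbf{Part 1.} When $b=0$ we have $gu=d(1-u)/K$, and the two bounds on $c$ become
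\begin{equation}\label{foc0}
\frac{u(1-u)}{K+1-u}\le c\le\frac{u(1-u)}{K-1+u}.
\end{equation}
The first implies $u^2(1-u)\le c(\theta+u)$. Here $\theta\le q_0/(1-q_0)$ by Proposition \ref{p:floor}, and $u$ is bounded away from one because $d(1-u)=aq^2\ge au^2$. Hence $u\to0$ and $\limsup u^2/c\le q_0/(1-q_0)$, uniformly over equilibria. The share of marriages through friends is $1-au^2/(d(1-u))$, which tends to one.

For existence, fix $\theta^*$ strictly between $-\log(1-q_0)$ and $q_0/(1-q_0)$, and let $K=\lceil\sqrt{\theta^*/c}\,\rceil$. Place a fraction $t$ of each gender in cliques of size $K$, and the rest in hypercubes of dimension $K-1$. For a given $\alpha$, the one-sided values of $u$ and $q$ are the weighted averages of those of the two components, which defines them for all real $t\in[0,1]$. By Lemma \ref{l:basic}(c), the equation $\alpha=aq$ has a unique solution, so the resulting $u$ is continuous in $t$.

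By Proposition \ref{p:range}, for small $c$ the quantity $Ku(1-u)$ is below $cK^2$ at $t=0$ and above it at $t=1$. So $c=u(1-u)/K$ at some $t$, where both inequalities in \eqref{foc0} are strict. They continue to hold at a nearby rational $t$, which corresponds to a finite regular network.

\textbf{Parts 2 and 3.} Let $\kappa>0$. By \eqref{market}, $u^2\le dc/\kappa\to0$. Let $f=aq^2/d\in[0,1]$. The share of marriages through friends is $f+o(1)$. Also, $bu^2\le d(1-f)$, and $g\le aq=\sqrt{adf}$ because $q\le\theta$. If $K\ge2$, multiplying the second condition in \eqref{foc} by $b$ gives
\[
\kappa\le(1+o(1))\sqrt{ad}\,\sqrt f\,(1-f).
\]
This proves part 2. The maximum of $\sqrt f(1-f)$ is $2/(3\sqrt3)$, so for $\kappa>\bar\kappa$ and small $c$ there is no equilibrium with $K\ge2$.

In the empty network $q=\theta=u$ and $g=au$. Then $d(1-u)=(a+b)u^2$, so $u^2/c\to d/\kappa$. Since $gu^2=O(c^{3/2})$, condition \eqref{foc} holds for small $c$. This proves part 3.

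Finally, $d/\kappa>q_0/(1-q_0)$ exactly when $\kappa<\sqrt{ad}-d$. This number exceeds $\bar\kappa$ exactly when $q_0<1-2/(3\sqrt3)$, which holds if $a\ge3d$.
\end{proof}

\end{document}
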